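# Normal Critical Values for Diebold–Mariano Tests of Retrained ARX Neural Networks under a Random Sample Split

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural network forecasts are often compared with a nested linear benchmark by the Diebold–Mariano test, in the belief that normal critical values are conservative. Retrained hidden weights are unidentified under the null, so the published tables behind this belief do not apply. We prove that the one-sided test is asymptotically conservative, at every level below one half, when the sample split is drawn from a density $\lambda u^{\lambda-1}$, such as the uniform. The result concerns one-step forecasts from expanding windows, stationary ergodic data with martingale difference scores, and globally fitted networks of fixed size that satisfy a compactness condition. It covers mean and median regression, each evaluated by its own loss, and it allows conditional heteroskedasticity. The proof rests on a sharp inequality: at an independent exponential time, the self-normalized increment of a Lipschitz function of a stationary reversible diffusion has tails no heavier than the standard normal. For a fixed split we obtain only weaker bounds. We also show that the Clark–West test can be oversized for a retrained network.

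KEYWORDS: nested forecast comparison; sigmoid, radial basis and ridgelet networks; unidentified parameters; reversible diffusion; self-normalization.

## 1 Introduction

The case for using an artificial neural network (ANN) in economic forecasting usually rests on an out-of-sample comparison with a linear model. The standard tool is the statistic of Diebold and Mariano (DM: 1995), which is not asymptotically normal when the models are nested. Research has therefore turned to nonstandard limits for identified models (e.g. Clark and McCracken (2001), McCracken (2007), and Hansen and Timmermann (2015)); modified statistics (e.g. Corradi and Swanson (2002), Clark and West (2007), and Pitarakis (2020)); estimation windows of bounded length (Giacomini and White (2006)); and conditions for normal limits with machine learning forecasts (e.g. Escanciano and Parra (2024) and Quaini (2026)).

Chen, Racine and Swanson (CRS: 2001) add sigmoid, radial basis or ridgelet units to a linear autoregression with exogenous variables (ARX). They retrain the network every quarter and find that it forecasts U.S. inflation better than the linear model. To judge whether the gain is real, they use normal critical values, which they regard as conservative on the strength of McCracken's simulated tables.

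Those tables concern identified parameters. If the linear model is true, the hidden weights are not identified, and their estimates keep moving as the window expands. The null limit of the DM statistic then depends on the activation function, the architecture, the law of the regressors and the conditional variance. No single table describes it.

We show that the normal law bounds all of these limits once they are averaged over the sample split. Let $U$, the fraction of the sample used for the first fit, be drawn independently of the data from the density $\lambda u^{\lambda-1}$ on $(0,1)$. Under the null hypothesis and the assumptions stated below,

$$\limsup_{n\to\infty}P\big(DM_n(U)>z\big)\le \bar\Phi(z)\qquad\text{for all } z>0 \text{ and } \lambda>0,$$

where $\bar\Phi$ is the standard normal upper tail. For every network covered, the bound is attained as $\lambda\to\infty$. The randomization can be removed at the cost of a factor of two: rejecting when the median DM statistic over all splits exceeds 1.96 has asymptotic size at most 5%. We do not prove the normal bound at each fixed split.

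The argument has two parts. In the limit, the out-of-sample gain of the network is at most the increase in its in-sample advantage. On a logarithmic time scale, this advantage is a function of a stationary reversible diffusion, and the DM denominator is the square root of its quadratic variation. We then prove a sharp tail bound for such ratios, which may be of independent interest.

Section 2 describes the models and statistics. Section 3 gives the size bounds and the counterexample for the Clark–West test. Section 4 discusses the inflation application, and Section 5 concludes. Proofs are collected in Appendix A.

## 2 Semiparametric ANN forecast comparisons

### 2.1 Linear and semiparametric ARX models

Let

$$Y_t=\theta_0(Z_t)+e_t, \tag{1}$$

where $Z_t\in\mathbb R^d$ consists of lags of $Y_t$, exogenous variables, or both. Put $\mathcal F_{t-1}=\sigma(Z_t,e_{t-1},Z_{t-1},\dots)$. For possibly overlapping subvectors $x_1,x_2$ of $x\in\mathbb R^d$, the competing models are

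$$\mathcal M_0=\{\alpha_0+b'x_1\},\qquad 
\mathcal M_1=\Big\{\alpha_0+b'x_1+\sum_{j=1}^r\alpha_jA(x_2,\gamma_j):\ \gamma_j\in\Gamma\Big\}. \tag{2}$$

The number $r$ of hidden units is fixed, and $b$ and the $\alpha_j$ are unrestricted. Functions that agree almost surely at $Z_t$ are identified.

**Assumption A.1:** (i) $\{Z_t,e_t\}$ is strictly stationary and ergodic; (ii) $\theta_0\in\mathcal M_0$; (iii) $\mathcal M_1\ne\mathcal M_0$.

**Assumption A.2:** $\mathcal M_1$ lies in a separable Hilbert space $\mathbb H$ of measurable functions such that (i) $|g(x)|\le w(x)\|g\|_{\mathbb H}$, with $Ew(Z_t)^4<\infty$; (ii) $\{g\in\mathcal M_1:Eg(Z_t)^2\le1\}$ is relatively compact in $\mathbb H$.

Assumption A.1(ii) is the null hypothesis. Assumption A.2 can be checked as follows.

**Lemma 2.1.** *Assumption A.2 holds in each of the following cases.*

*(a) The support of $Z_t$ has nonempty interior and lies in a compact box $\mathcal Z$, the set $\Gamma$ is compact and semialgebraic, and $A$ is real analytic on a neighborhood of $\mathcal Z\times\Gamma$.*

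*(b) $\Gamma$ is finite, and the linear regressors and hidden units have finite fourth moments.*

Case (a) covers the logistic, Gaussian radial basis and Gaussian-derivative ridgelet networks of CRS, with bounded hidden weights and with scales in a compact subset of $(0,\infty)$. Units may coincide or nearly cancel. Case (b) allows any activation function and unbounded regressors.

Beyond Assumptions A.1 and A.2, the only property of $\mathcal M_1$ that we use is closure under real multiples and under addition of elements of $\mathcal M_0$. It may therefore be a finite union of classes (2), all of type (a) or all of type (b). The activation function is then chosen anew at each date by in-sample fit.

### 2.2 Recursive estimation and test statistics

Take $\ell(e)=e^2/2$ for the conditional mean and $\ell(e)=|e|$ for the conditional median. For $i=0,1$, let $\hat\theta_{i,t}$ be a measurable function of the first $t$ observations that minimizes $\sum_{j\le t}\ell(Y_j-\theta(Z_j))$ over $\mathcal M_i$, up to a nonrandom tolerance tending to zero. Thus all weights are retrained at every date.

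The out-of-sample loss differential and the in-sample advantage of the network are

$$d_t=\ell\big(Y_t-\hat\theta_{0,t-1}(Z_t)\big)-\ell\big(Y_t-\hat\theta_{1,t-1}(Z_t)\big),$$

$$\Delta_t=\sum_{j\le t}\Big[\ell\big(Y_j-\hat\theta_{0,t}(Z_j)\big)-\ell\big(Y_j-\hat\theta_{1,t}(Z_j)\big)\Big].$$

For a split $u\in(0,1)$, let $R=\lfloor un\rfloor$ and let $\bar d$ be the mean of $d_{R+1},\dots,d_n$. Define

$$\hat s^2=\sum_{t=R+1}^n(d_t-\bar d)^2,\qquad DM_n(u)=\frac{\sum_{t=R+1}^nd_t}{\hat s},\qquad S_n(u)=\frac{\Delta_n-\Delta_R}{\hat s}. \tag{3}$$

An undefined statistic is set to zero. Large values favor the network. The first ratio is the usual one-step DM statistic. The second is an adjusted version computed from the same fits.

## 3 Size bounds

We treat the conditional mean and the conditional median in turn. We then state the inequality behind both results, and end with fixed splits and the Clark–West test.

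### 3.1 Conditional mean regression

**Assumption A.3:** $E[e_t|\mathcal F_{t-1}]=0$, $E[e_t^2|\mathcal F_{t-1}]>0$ almost surely, and $Ee_t^4<\infty$.

**Proposition 1.** *Suppose that model (1) and Assumptions A.1, A.2 and A.3 hold, and let $\ell(e)=e^2/2$.*

*(i) For each $u\in(0,1)$, $(DM_n(u),S_n(u))$ converges in distribution to a pair $(DM(u),S(u))$. Moreover $DM(u)\le S(u)$ almost surely, and $S(u)$ is symmetric about zero.*

*(ii) For all $\lambda>0$ and $z>0$,*

$$\int_0^1P\big(S(u)\ge z\big)\,\lambda u^{\lambda-1}du\le\bar\Phi(z). \tag{4}$$

*Hence, if $U$ has density $\lambda u^{\lambda-1}$ and is independent of the data,*

$$\limsup_nP\big(DM_n(U)>z\big)\le\bar\Phi(z),\qquad \limsup_nP\big(S_n(U)>z\big)\le\bar\Phi(z).$$

*(iii) $DM(u)\Rightarrow N(0,1)$ as $u\uparrow1$. The bounds in (ii) are therefore attained in the limit $\lambda\to\infty$.*

*(iv) If $DM_n^{\rm med}$ is the median of the DM statistics over $R=0,\dots,n-1$, then $\limsup_nP(DM_n^{\rm med}>z)\le2\bar\Phi(z)$ for all $z>0$. The same holds for $S_n$.*

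For identified nested models, McCracken (2007) derived the limit of $DM_n(u)$ and simulated its quantiles. Hansen and Timmermann (2015) showed that, in linear models, its numerator is asymptotically a difference of two Wald statistics, up to scale and a constant. The inequality in (i) takes the place of their identity when the larger model is nonconvex and unidentified. In-sample limits for such models are studied by Rynkiewicz (2013).

To our knowledge, (ii) is the first proof that unmodified normal critical values control size against a fully retrained network. No nuisance parameter is estimated and no bootstrap is needed. Part (iv) applies the aggregation device of Meinshausen, Meier and Bühlmann (2009). It also removes the choice of split, a concern raised by Rossi and Inoue (2012).

### 3.2 Conditional median regression

**Assumption A.3':** Given $\mathcal F_{t-1}$, $e_t$ has median zero and a density $f_t$ that is continuous at zero. For some constants, $0<\underline f\le f_t(0)$ and $\sup_yf_t(y)\le\bar f<\infty$.

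**Proposition 2.** *Suppose that model (1) and Assumptions A.1, A.2 and A.3' hold, and that $\ell(e)=|e|$ is used for both estimation and evaluation. Then (i)–(iv) of Proposition 1 hold.*

### 3.3 Self-normalized increments of reversible diffusions

Let $e^{-\Psi}$ be a probability density on $\mathbb R^m$, with $\nabla\Psi$ Lipschitz. Let $X$ be the stationary solution of $dX_\tau=dB_\tau-\frac12\nabla\Psi(X_\tau)d\tau$, where $B$ is a standard Brownian motion. This process is reversible.

**Proposition 3.** *Let $f:\mathbb R^m\to\mathbb R$ be Lipschitz, and let $T$ be an exponential variable of any rate, independent of $X$. Then for all $z>0$,*

$$P\left(|f(X_T)-f(X_0)|>z\Big(\int_0^T|\nabla f(X_\tau)|^2d\tau\Big)^{1/2}\right)\le2\bar\Phi(z). \tag{5}$$

The forward–backward decomposition of Lyons and Zheng (1988), combined with the method of mixtures of de la Peña, Klass and Lai (2004), gives a sub-Gaussian bound. Its constant grows with the range of the denominator. For general martingales some such loss is unavoidable, by the law of the iterated logarithm. In (5) there is no loss, whatever the dimension, the drift or the variability of $|\nabla f|$.

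The proof shows that, for the ratio $S$ in (5), $P(|S|\le z)/z$ is completely monotone in $z^2$. This turns a crude Gaussian bound into the exact one. Self-improvement of this kind is in the spirit of the heat kernel bounds of Coulhon and Sikora (2008), but we are not aware of an earlier statement of (5).

### 3.4 Comparison with fixed splits and the Clark–West test

Put $(\psi_t,h_t)=(e_t,1)$ for the mean, and $(\psi_t,h_t)=(\operatorname{sgn}e_t,\,2f_t(0))$ for the median.

**Proposition 4.** *Under the conditions of Proposition 1 or 2, fix $u\in(0,1)$. Then $\limsup_nP(DM_n(u)>z)\le1/2$ for every $z>0$. Suppose in addition that $0<\kappa_1\le E[\psi_t^2|\mathcal F_{t-1}]/h_t\le\kappa_2<\infty$, and that some $r$ hidden units are linearly independent modulo $\mathcal M_0$. Then*

$$\limsup_nP\big(DM_n(u)\ge0\big)\le\Big(1+\frac{\kappa_1}{4\kappa_2}\log\frac1u\Big)^{-r/4}.$$

Under these conditions, normal critical values are valid at a given split and level once the network is wide enough. For small networks at a fixed split, the question remains open.

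Clark and West (2007) proposed adding the squared difference of the forecasts to the squared error differential. In our scaling, their statistic $CW_n(u)$ is $DM_n(u)$ with $d_t$ replaced by $d_t+\frac12(\hat\theta_{1,t-1}(Z_t)-\hat\theta_{0,t-1}(Z_t))^2$. They argued from simulated limits for linear models that its size is slightly below nominal. This does not carry over to networks.

**Proposition 5.** *Let $z>0$, and let the split $U\in(0,1)$ be fixed, or random and independent of the data. There are i.i.d. conditionally heteroskedastic data, a constant benchmark, and a network with one logistic unit and finite $\Gamma$, which satisfy Assumptions A.1–A.3 and for which*

$$\liminf_nP\big(CW_n(U)>z\big)>\bar\Phi(z).$$

The example uses a very large set $\Gamma$, and it does not measure the distortion in typical applications. It shows that the Clark–West adjustment has no guarantee like the one that Proposition 1 gives for $S_n$.

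## 4 Implications for forecasting U.S. inflation

CRS report squared error DM statistics of 1.177, 2.074 and 1.982 for their logistic, radial basis and ridgelet networks. These come from 40 forecasts, about a quarter of the usable sample. We have not re-estimated their models, and Proposition 1 does not certify these numbers. Their split is fixed, their scale parameters may approach zero, they select the lags of the benchmark, and they use a different variance estimator.

With a given benchmark and stationary data, a comparable exercise is covered by our results. One restricts the hidden weights as in Lemma 2.1 and draws $U$ as the cube root of a uniform variable, so that $EU=3/4$. Then $DM_n(U)$ or $S_n(U)$ is compared with 1.645 for a 5% test. Alternatively, the median over all splits is compared with 1.96. The activation function may be selected by fit at each date, with no correction for multiple testing. Comparisons of absolute errors should use least absolute deviation fits, as in Proposition 2.

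CRS also find conditional heteroskedasticity in inflation. Proposition 1 allows this feature, and Proposition 5 exploits it.

## 5 Conclusions

We have shown that normal critical values are asymptotically conservative for comparing a linear ARX model with a retrained network, under Assumptions A.1–A.2 and A.3 or A.3', when the split has density $\lambda u^{\lambda-1}$. The bound does not depend on the activation function, the number of units or the form of heteroskedasticity.

The main remaining question is whether the DM bound holds at every fixed split. Other open problems are power, networks that grow with the sample size, rolling windows, and training methods that stop short of the global minimum.

## A Proofs

Throughout, $C$ is a constant that may change from line to line, and $\varphi$ is the standard normal density.

**Proof of Lemma 2.1:** In case (b), let $\mathbb H$ be the finite-dimensional span of $\mathcal M_1$ with the $L_2$ norm. Take for $w^2$ the sum of squares of an orthonormal basis.

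In case (a), fix an integer $k>d/2$ and let $\mathbb H$ be the Sobolev space $W_2^k(\mathcal Z)$, so that $w$ can be taken constant. By Rellich's theorem, it suffices to prove

$$\|g\|^2_{W_2^{k+1}}\le C\,Eg(Z_t)^2\qquad\text{on }\mathcal M_1.$$

This is a Bernstein-type inequality for an analytic family (cf. Roytwarf and Yomdin (1997)). By homogeneity, restrict the linear coefficients to the unit sphere. The functions $g_\vartheta$ are then indexed by a compact semialgebraic set $\Theta$, and $\vartheta\mapsto g_\vartheta$ is real analytic into $W_2^{k+1}$.

If the inequality fails, the semianalytic set

$$\big\{(\vartheta,\epsilon)\in\Theta\times(0,1):\ Eg_\vartheta(Z_t)^2<\epsilon\|g_\vartheta\|^2_{W_2^{k+1}}\big\}$$

has a limit point $(\vartheta_0,0)$. The curve selection lemma (Łojasiewicz (1965)) gives an analytic curve $(\vartheta(y),\epsilon(y))$ that starts at this point and lies in the set for small $y>0$. Along the curve, $g_{\vartheta(y)}=y^jg+O(y^{j+1})$ in $W_2^{k+1}$, for some $j\ge0$ and some nonzero analytic function $g$ on $\mathcal Z$. The support of $Z_t$ has an interior point, so $Eg(Z_t)^2>0$. The ratio of the two squared norms thus has a positive limit, which contradicts $\epsilon(y)\to0$. □

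**Proof of Proposition 3:** Let $\lambda$ be the rate of $T$. First suppose that $f\in C_c^\infty$. Let $q=|\nabla f|^2+q_0$ with a constant $q_0>0$, and let $q_1=\sup q$. Put

$$D=f(X_T)-f(X_0),\qquad V=\int_0^Tq(X_\tau)d\tau,\qquad S=D/\sqrt V.$$

The generator $\mathcal L$ of $X$ is self-adjoint and nonpositive in $L_2(e^{-\Psi}dx)$.

*Step 1: a crude tail bound.* Condition on $T$ and let $J=\int_0^T\mathcal Lf(X_\tau)d\tau$. By Itô's formula, $D-J$ is the terminal value of a continuous martingale with quadratic variation at most $V$. Thus $Ee^{a(D-J)-a^2V/2}\le1$ for all real $a$.

By reversibility, $(-D,J,V)$ has the same law as $(D,J,V)$. Hence also $Ee^{a(D+J)-a^2V/2}\le1$. The Cauchy–Schwarz inequality gives $Ee^{aD-a^2V/2}\le1$.

Integrate over $a\sim N(0,1/(\delta T))$, where $\delta>0$, and use $q_0T\le V\le q_1T$. This gives

$$E\exp\Big\{\frac{S^2}{2(1+\delta/q_0)}\Big\}\le E\exp\Big\{\frac{D^2}{2(V+\delta T)}\Big\}\le(1+q_1/\delta)^{1/2}.$$

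The bound does not depend on $T$. Therefore

$$P(|S|\ge z)=O(e^{-\beta z^2/2})\quad\text{as }z\to\infty,\text{ for every }\beta<1. \tag{6}$$

*Step 2: a positive representation.* The operator $H=q^{-1/2}(\lambda-\mathcal L)q^{-1/2}$, with domain $q^{1/2}\operatorname{Dom}(\mathcal L)$, is self-adjoint and satisfies $H\ge\lambda/q_1$. For real $\xi$, let $k_\xi=q^{-1/2}e^{i\xi f}$. Let $\nu_\xi$ be $\lambda$ times the spectral measure of $\sqrt{2H}$ at $k_\xi$. This is a finite positive measure, supported away from zero and measurable in $\xi$.

For $\mu\ge0$, the Feynman–Kac formula gives

$$Ee^{i\xi D-\mu V}=\lambda\big\langle e^{i\xi f},(\lambda-\mathcal L+\mu q)^{-1}e^{i\xi f}\big\rangle=\lambda\big\langle k_\xi,(H+\mu)^{-1}k_\xi\big\rangle=\int\frac{\nu_\xi(d\omega)}{\mu+\omega^2/2}.$$

This is the step that needs $T$ to be exponential. By uniqueness of Laplace transforms,

$$E[e^{i\xi D};V\in dv]=\Big(\int e^{-v\omega^2/2}\nu_\xi(d\omega)\Big)dv.$$

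We have $\int_0^\infty\sin(a\sqrt v)e^{-v\omega^2/2}dv=\sqrt{2\pi}\,a\,\omega^{-3}e^{-a^2/(2\omega^2)}$. So, by Fubini's theorem, for $z>0$ and $\xi\neq0$,

$$E\Big[e^{i\xi D}\,\frac{\sin(\xi z\sqrt V)}{\pi\xi}\Big]=\int\frac{2z}{\omega^3}\,\varphi\Big(\frac{z\xi}{\omega}\Big)\nu_\xi(d\omega)\ \ge0. \tag{7}$$

Multiply (7) by $e^{-\epsilon^2\xi^2/2}$ and integrate over $\xi\in\mathbb R$. The left side is absolutely convergent because $E\sqrt V<\infty$. By Fourier inversion it equals $P(|D+\epsilon\eta|\le z\sqrt V)$, where $\eta$ is an independent standard normal variable. Let $\epsilon\downarrow0$, using monotone convergence on the right. We obtain

$$G(z):=P(|S|<z)+\tfrac12P(|S|=z)=\int_{\mathbb R}z\varphi(zy)\,\Lambda(dy). \tag{8}$$

Here $\Lambda$ is the image of $2\omega^{-3}\nu_\xi(d\omega)d\xi$ under $(\xi,\omega)\mapsto\xi/\omega$. It is a positive measure that does not depend on $z$.

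*Step 3: the tail bound determines $\Lambda$ near the origin.* Let $\chi$ be the image of the signed measure $dy-\Lambda(dy)$ under $y\mapsto y^2$. By (8), $\int e^{-sx}|\chi|(dx)<\infty$ for all $s>0$, and

$$\hat\chi(s):=\int e^{-sx}\chi(dx)=\sqrt{2\pi}\,\frac{1-G(z)}{z},\qquad s=z^2/2.$$

By (6), $\hat\chi(s)=O(e^{-\beta s})$ for every $\beta<1$. We apply Phragmén's classical inversion formula. For $0<a<\beta<1$, expanding the exponential gives

$$\int\big[1-\exp(-e^{s(a-x)})\big]\chi(dx)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}e^{jsa}\hat\chi(js).$$

Termwise integration is justified by $\sum_{j\ge1} e^{js(a-x)}/j!\le e^{s(a-x)}\exp(e^{sa})$ for $x\ge0$.

As $s\to\infty$, the right side is $O(e^{-s(\beta-a)})$. For $s\ge1$, the integrand on the left is at most $e^{a-x}$. So the left side tends to $\chi([0,a))$ whenever $a$ is not an atom of $\chi$. It follows that $\chi$ vanishes on $[0,1)$.

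Since $\Lambda$ is positive and $\varphi$ is even, (8) now yields

$$G(z)\ge\int_{|y|<1}z\varphi(zy)\Lambda(dy)=\int_{-1}^1z\varphi(zy)dy=1-2\bar\Phi(z).$$

Thus $P(|S|>z)\le1-G(z)\le2\bar\Phi(z)$.

*Step 4: Lipschitz functions.* Mollification and cutoff give $f_j\in C_c^\infty$ such that $f_j\to f$ pointwise, and $\nabla f_j\to\nabla f$ boundedly and almost everywhere. Apply the bound to $f_j$ with $q_0=1/j$. By stationarity, the resulting pairs $(D_j,V_j)$ converge in probability to the increment and the integral in (5). The set $\{|D|>z\sqrt V\}$ is open, so the portmanteau theorem gives (5). □

**The limit experiment.** We treat both losses together. On $\mathbb H$ define

$$\|g\|^2=E[h_tg(Z_t)^2],\qquad\sigma^2(g)=E[\psi_t^2g(Z_t)^2].$$

After projecting $\mathbb H$ off its subspace of almost surely vanishing functions, both are positive for $g\ne0$. By Assumption A.2 and homogeneity, $\|g\|_{\mathbb H}\le C\|g\|$ on the closure $\overline{\mathcal M}_1$, and the sets $K_M=\{g\in\overline{\mathcal M}_1:\|g\|\le M\}$ are compact.

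Let $\mathcal C$ consist of the elements of $\overline{\mathcal M}_1$ that are orthogonal to $\mathcal M_0$ for $\|\cdot\|$. It is a nonzero closed symmetric cone, and $\overline{\mathcal M}_1=\mathcal M_0+\mathcal C$.

Let $W(s)$ be a Brownian motion in the dual of $\mathbb H$ with $\operatorname{Var}W(s,g)=s\sigma^2(g)$. Its covariance operator has trace at most $E[\psi_t^2w(Z_t)^2]<\infty$. Put

$$\mathbb L(s,g)=W(s,g)-s\|g\|^2/2.$$

By compactness of the sets $K_M$, $\mathbb L(s,\cdot)$ attains its maximum over $\mathcal M_0$ and over $\mathcal C$. Let $g_0(s)$ and $c(s)$ be respective maximizers, chosen as Borel functions of $(s,W(s))$.

A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer (Kim and Pollard (1990), Lemma 2.6). So at each fixed $s>0$ the maximizers are almost surely unique, and therefore almost surely continuous at $s$.

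By orthogonality, $\mathbb L(s,g+c)=\mathbb L(s,g)+\mathbb L(s,c)$ for $g\in\mathcal M_0$ and $c\in\mathcal C$. The maximizer over $\overline{\mathcal M}_1$ is thus $g_1(s)=g_0(s)+c(s)$. Let $\Delta(s)=\mathbb L(s,c(s))$, and from now on write

$$N=\int_u^1W(ds,c(s)),\quad Q=\frac12\int_u^1\|c(s)\|^2ds,\quad V=\int_u^1\sigma^2(c(s))ds,\quad D=\Delta(1)-\Delta(u).$$

Here $N$ is an Itô integral, with quadratic variation $V$. Since $\mathcal C$ contains a line, $c(s)\neq0$ almost surely for each $s$. Hence $V>0$ almost surely.

**Lemma A.1.** *Under the conditions of Proposition 1 or 2, for each $u\in(0,1)$,*

$$\Big(\sum_{t>R}d_t,\ \hat s^2,\ \Delta_n-\Delta_R\Big)\Rightarrow(N-Q,\ V,\ D),$$

*and $N-Q\le D$ almost surely. Under squared loss, $CW_n(u)\Rightarrow N/\sqrt V$.*

**Proof:** *Step 1: the local criterion.* Let $w_t=w(Z_t)$, and write

$$\ell(e_t)-\ell\big(e_t-n^{-1/2}g(Z_t)\big)=n^{-1/2}\psi_tg(Z_t)-\rho_t(g).$$

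Let $\mathbb L_n(s,g)$ be the sum of these terms over $t\le ns$. For the mean, $\rho_t(g)=g(Z_t)^2/(2n)$. For the median, the identity of Knight (1998) gives

$$\rho_t(g)=2\int_0^{g(Z_t)/\sqrt n}\big(1\{e_t\le y\}-1\{e_t\le0\}\big)dy.$$

In both cases $\rho_t\ge0$. On the ball of radius $a$ in $\mathbb H$,

$$|\rho_t(g)-\rho_t(g')|\le\zeta_t\|g-g'\|_{\mathbb H},\qquad E[\zeta_t|\mathcal F_{t-1}]\le Cw_t^2/n,\qquad\sum_{t\le n}E\zeta_t^2\to0, \tag{9}$$

with $\zeta_t=aw_t^2/n$ for the mean and $\zeta_t=2n^{-1/2}w_t1\{|e_t|\le aw_t/\sqrt n\}$ for the median.

By dominated convergence, $nE[\rho_t(g)|\mathcal F_{t-1}]\to h_tg(Z_t)^2/2$ in $L_1$. With (9) and the ergodic theorem, this gives $\sum_{t\le ns}\rho_t(g)\to s\|g\|^2/2$ in probability. The convergence is uniform in $s$ by monotonicity, and uniform over compact sets of $g$ by (9).

The linear part $W_n(s,g)=n^{-1/2}\sum_{t\le ns}\psi_tg(Z_t)$ is a martingale in the dual of $\mathbb H$. Doob's inequality gives $E\sup_{s\le1}\|W_n(s)\|_{\mathbb H}^2\le4E\psi_t^2w_t^2$. So $W_n$ is Lipschitz in $g$ with an $O_p(1)$ constant. For finitely many $g$, the invariance principle for stationary ergodic martingale differences applies (Billingsley (1999), Theorem 18.3). Hence $\mathbb L_n\Rightarrow\mathbb L$ uniformly on $[0,1]\times K$, for every compact $K\subset\mathbb H$.

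*Step 2: the estimators.* Let $g_{i,n}(s)=\sqrt n(\hat\theta_{i,\lfloor ns\rfloor}-\theta_0)$. It maximizes $\mathbb L_n(s,\cdot)$ over $\mathcal M_i$ up to $o(1)$, uniformly for $s\in[u,1]$.

Uniformly over such $s$ and over $g\in\mathcal M_1$ with $\|g\|=M$,

$$\mathbb L_n(s,g)\le CM\sup_s\|W_n(s)\|_{\mathbb H}-uM^2/2+o_p(1).$$

For large $M$ this is below $-1$ with limiting probability close to one. The criterion is concave along rays and vanishes at zero, so it is then below $-1$ for all $\|g\|\ge M$. Thus $\sup_{s\in[u,1]}\|g_{i,n}(s)\|=O_p(1)$.

The argmax theorem now gives $g_{i,n}(s)\Rightarrow g_i(s)$ and $\Delta_{\lfloor ns\rfloor}\Rightarrow\Delta(s)$. The convergence is joint with that of $\mathbb L_n$, and joint over finitely many $s$.

*Step 3: retraining on a grid.* Take $u=s_0<\dots<s_k=1$ with mesh $\delta$. For $\lfloor ns_j\rfloor<t\le\lfloor ns_{j+1}\rfloor$, define $d_t^\delta$ like $d_t$, but with the estimates of date $\lfloor ns_j\rfloor$. By Steps 1 and 2,

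$$\sum d_t^\delta\Rightarrow L^\delta:=\sum_j\big[\mathbb L(s_{j+1},c(s_j))-\mathbb L(s_j,c(s_j))\big].$$

By (9), the remainders $\rho_t$ have a negligible sum of squares. Also $n^{-1}\sum_{t\le ns}\psi_t^2g(Z_t)^2\to s\sigma^2(g)$, uniformly on compact sets. So, jointly,

$$\sum(d_t^\delta)^2\Rightarrow V^\delta:=\sum_j(s_{j+1}-s_j)\sigma^2(c(s_j)).$$

We have $\|c(s)\|_{\mathbb H}\le C\|W(s)\|_{\mathbb H}/s$, and $c$ is almost surely continuous at each fixed $s$. Dominated convergence and the Itô isometry give $(L^\delta,V^\delta)\to(N-Q,V)$ in probability as $\delta\to0$.

The $j$-th term of $L^\delta$ is at most $\Delta(s_{j+1})-\Delta(s_j)$. This is the telescoping comparison familiar from follow-the-leader algorithms (Kalai and Vempala (2005)). Hence $L^\delta\le D$, and so $N-Q\le D$.

*Step 4: removing the grid.* Retract the rescaled estimates radially onto $K_M$. This map is continuous. By Step 2, it changes the statistics only on an event of small probability when $M$ is large.

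Let $\epsilon_t$ be the sum over $i=0,1$ of the $\mathbb H$-distances between the retracted estimates used in $d_t$ and in $d_t^\delta$. It is bounded and $\mathcal F_{t-1}$-measurable. Step 2, bounded convergence in $s$, and almost sure continuity of $g_i$ at each $s$ give

$$\lim_{\delta\to0}\limsup_n\ n^{-1}\sum_tE\epsilon_t=0. \tag{10}$$

Now $d_t-d_t^\delta$ is the sum of a martingale difference bounded by $n^{-1/2}|\psi_t|w_t\epsilon_t$ and a term bounded by $\zeta_t\epsilon_t$. Therefore

$$E\Big|\sum(d_t-d_t^\delta)\Big|\le\Big(n^{-1}\sum E\psi_t^2w_t^2\epsilon_t^2\Big)^{1/2}+Cn^{-1}\sum Ew_t^2\epsilon_t,$$

$$E\sum(d_t-d_t^\delta)^2\le2n^{-1}\sum E\psi_t^2w_t^2\epsilon_t^2+o(1).$$

The variables $\psi_t^2w_t^2$ and $w_t^2$ are uniformly integrable. By (10), both bounds vanish as $n\to\infty$ and then $\delta\to0$. The convergence follows from the approximation theorem for weak limits (Billingsley (1999), Theorem 3.2). The centering term $(n-R)\bar d^{\,2}$ in $\hat s^2$ is $O_p(1/n)$.

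Under squared loss, the Clark–West correction is $\rho_t$ evaluated at the difference of the two rescaled estimates. The same steps show that its sum converges jointly to $Q$, and that its sum of squares vanishes. □

**Proof of Propositions 1–2:** By Lemma A.1, the limits are $DM(u)=(N-Q)/\sqrt V$ and $S(u)=D/\sqrt V$, and $DM(u)\le S(u)$.

Put $X_\tau=e^{\tau/2}W(e^{-\tau})$ and $T=\log(1/u)$. The process $X$ is a stationary reversible Ornstein–Uhlenbeck process with correlation function $e^{-|\tau|/2}$. Define

$$F(x)=\max_{g\in\mathcal C}\{x(g)-\|g\|^2/2\},$$

with maximizer $g^*(x)$. Since $\mathcal C$ is a cone, at $s=e^{-\tau}$ we have $\Delta(s)=F(X_\tau)$ and $c(s)=s^{-1/2}g^*(X_\tau)$. Consequently

$$D=F(X_0)-F(X_T),\qquad V=\int_0^T\sigma^2\big(g^*(X_\tau)\big)d\tau. \tag{11}$$

Reversing $X$ on $[0,T]$ preserves its law and sends $(D,V)$ to $(-D,V)$. This proves (i).

For (ii), give $u$ the density $\lambda u^{\lambda-1}$, so that $T$ is exponential with rate $\lambda$. Let $c_1=0,c_2,\dots$ be distinct and dense in $\mathcal C$. For each $j$ we can write $X_\tau(c_i)=v_i'X^{(j)}_\tau$ for $i\le j$. Here $X^{(j)}$ is a finite-dimensional standard Ornstein–Uhlenbeck process, the vectors $v_i$ are distinct, and $|v_i|^2=\sigma^2(c_i)$.

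The function

$$F_j(x)=\max_{i\le j}\{v_i'x-\|c_i\|^2/2\}$$

is Lipschitz. Almost everywhere, $|\nabla F_j|^2=\sigma^2(c_i)$ at the maximizing index $i$. Proposition 3 therefore applies to $F_j$.

The maximizing $c_i$ has norm at most $C\|X_\tau\|_{\mathbb H}$, because $F_j\ge0$. For each $\tau$, $F_j(X_\tau^{(j)})$ increases to $F(X_\tau)$. By compactness and uniqueness, the maximizers converge almost surely to $g^*(X_\tau)$. By dominated convergence, the absolute increment and the integral in (5) converge to $|D|$ and $V$ of (11).

The portmanteau theorem gives $P(|D|>z\sqrt V)\le2\bar\Phi(z)$ for all $z>0$. Since $V>0$ and $\bar\Phi$ is continuous, the same bound holds for the event $\{|D|\ge z\sqrt V\}$. Symmetry gives (4). For each $u$, both $\limsup_nP(DM_n(u)>z)$ and $\limsup_nP(S_n(u)>z)$ are at most $P(S(u)\ge z)$. The reverse Fatou lemma completes (ii).

For (iii), Brownian scaling shows that $(N,Q,V)$ has the same law as the corresponding integrals over $[1,1+\epsilon]$, where $\epsilon=1/u-1$. As $s\downarrow1$, $c(s)\to c(1)\ne0$ almost surely and in mean square. Hence $V/\epsilon\to\sigma^2(c(1))$, $Q=O_p(\epsilon)$, and

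$$N=W(1+\epsilon,c(1))-W(1,c(1))+o_p(\sqrt\epsilon).$$

The increment of $W$ is independent of $c(1)$, so $DM(u)\Rightarrow N(0,1)$.

For (iv), the median can exceed $z$ only if at least half of the $n$ statistics do. The expected fraction exceeding $z$ equals $P(DM_n(U)>z)$ for uniform $U$. Apply Markov's inequality and (ii) with $\lambda=1$. The argument for $S_n$ is identical. □

**Proof of Proposition 4:** The first claim follows from $DM(u)\le S(u)$ and the symmetry of $S(u)$.

For the second we use a Cauchy–Schwarz argument as in Bercu and Touati (2008). Since $V\le2\kappa_2Q$, we have $Ee^{aN-a^2\kappa_2Q}\le1$. Take $a=1/(2\kappa_2)$. On $\{N\ge Q\}$ the exponent is at least $Q/(4\kappa_2)$, so

$$P(N\ge Q)\le\big(Ee^{-Q/(4\kappa_2)}\big)^{1/2}.$$

Optimality along rays gives $F=\|g^*\|^2/2$, and hence $Q=\int_0^TF(X_\tau)d\tau$. By Jensen's inequality and stationarity, $Ee^{-Q/(4\kappa_2)}\le Ee^{-TF(X_0)/(4\kappa_2)}$.

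The cone $\mathcal C$ contains an $r$-dimensional linear space. Choose a basis of it that is orthonormal for $\|\cdot\|$ and diagonalizes $\sigma^2$. This shows that $F(X_0)$ is at least $\kappa_1/2$ times a chi-square variable with $r$ degrees of freedom. The last expectation is therefore at most $(1+T\kappa_1/(4\kappa_2))^{-r/2}$. Lemma A.1 finishes the proof. □

**Proof of Proposition 5:** Let $\mathcal M_0$ be the constants, let $r=1$, and let $c_1,\dots,c_J$ be the centered and standardized hidden units. Write $W_i(s)=W(s,c_i)$, let $\Sigma$ be the covariance matrix of $(W_i(1))_{i\le J}$, and let $i(s)$ maximize $|W_i(s)|$. Then

$$N=\int_u^1s^{-1}W_{i(s)}(s)\,dW_{i(s)}(s),\qquad V=\int_u^1s^{-2}W_{i(s)}(s)^2\,\Sigma_{i(s)i(s)}\,ds.$$

The law of $N/\sqrt V$ depends only on $\Sigma$ and $u$. It is continuous at every nonsingular $\Sigma$, since ties in $|W_i(s)|$ then have probability zero at each $s$.

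*The design.* Take a pyramid in $\mathbb R^3$ with apex $v_0$, whose base is a regular polygon with vertices $v_1,\dots,v_J$. Let $J=m_0+m_1$. Let $Z_t$ equal each vertex with probability $p$, and an interior point otherwise. Given $Z_t$, let $e_t$ be centered normal, with variance $\varsigma^2$ at $v_i$ for $i>m_0$ and variance 2 elsewhere.

Open half-spaces cut off the pairs $\{v_0,v_i\}$ for $i\le m_0$, and the single vertices $v_i$ for $i>m_0$. Let the $J$ units be steep logistic approximations of their indicators. Let the steepness tend to infinity, and then let $p\to0$. Then $\Sigma$ tends to the nonsingular covariance matrix of

$$W_i=B_0+B_i\quad(i\le m_0),\qquad W_i=\varsigma B_i\quad(i>m_0),$$

where the $B_i$ are independent standard Brownian motions.

*Many candidate units.* Put $a=\sqrt{2\log m_0}$. Let $m_0,m_1\to\infty$ so that $\varsigma\sqrt{2\log m_1}=a+1+o(1)$. The maximum of $m$ independent standard normal variables is $\sqrt{2\log m}+o_p(1)$. So, for each $s$,

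$$\max_{i\le m_0}\frac{|W_i(s)|}{\sqrt s}=a+\frac{|B_0(s)|}{\sqrt s}+o_p(1),\qquad\max_{i>m_0}\frac{|W_i(s)|}{\sqrt s}=a+1+o_p(1).$$

Let $I_s=1\{|B_0(s)|\ge\sqrt s\}$. With probability tending to one, $i(s)\le m_0$ exactly when $I_s=1$, and in that case $W_{i(s)}(s)$ has the sign of $B_0(s)$.

By Lévy's characterization, $B'=\int\operatorname{sgn}(W_{i(s)}(s))\,dB_{i(s)}(s)$ is a Brownian motion independent of $B_0$. The squared maxima divided by $a^2$ are uniformly integrable. The Itô isometry therefore gives

$$\frac N{\sqrt V}\Rightarrow\frac{\int_u^1s^{-1/2}\big[I_s\operatorname{sgn}(B_0)\,dB_0+(I_s+\varsigma(1-I_s))\,dB'\big]}{\big(\int_u^1s^{-1}[2I_s+\varsigma^2(1-I_s)]\,ds\big)^{1/2}}.$$

*Large variance ratio.* Let $\varsigma\to\infty$. Define

$$E_\pm=\{\pm B_0(s)\ge\sqrt s\text{ for all }s\in[u,1]\},\qquad \eta=T^{-1/2}\int_u^1s^{-1/2}dB_0\sim N(0,1).$$

Outside $E_+\cup E_-$, the ratio converges to a variable that is standard normal given $B_0$. On $E_\pm$ it equals $(\pm\eta+\eta')/\sqrt2$, where $\eta'$ is standard normal and independent of $B_0$. Since $E\bar\Phi(\sqrt2z-\eta)=\bar\Phi(z)$, symmetry shows that the limiting rejection probability is

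$$\bar\Phi(z)+2\operatorname{Cov}\big(1_{E_+},\ \bar\Phi(\sqrt2z-\eta)\big).$$

On $[u,1]$, $B_0(s)$ equals $2T^{-1/2}(\sqrt s-\sqrt u)\,\eta$ plus a process independent of $\eta$. So $P(E_+|\eta=x)$ is nondecreasing in $x$. It tends to zero as $x\to-\infty$, and it is not identically zero. The function $\bar\Phi(\sqrt2z-x)$ is strictly increasing. The covariance is therefore strictly positive for every $u$.

Each of the successive limits holds in distribution for every $u$, along designs that do not depend on $u$. Each therefore holds for a random $U$ as well. Since $(z,\infty)$ is open, the portmanteau theorem carries the strict inequality back to some finite design. Lemma A.1 completes the proof. □
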